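# UNIQUENESS OF SINGULAR JOINT DENSITIES AND ERGODICITY OF GIBBS SAMPLING IN GENERIC COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For densities with respect to a possibly singular measure $\nu$ on $\mathbb R^n$ we compare three properties: uniqueness, among densities with the same support, given the conditionals; connectedness of the support by coordinate moves, after removal of any null set; and convergence of the Gibbs sampler in total variation from almost every point. If $\nu$ has lower Hausdorff dimension greater than $n-1$, they become equivalent after almost every polynomial change of variables of sufficiently high degree. Linear changes do not suffice, even when $\nu$ has dimension $n$. For the sampler with $m>n$ directions, the equivalence holds for almost every choice of directions if the dimension exceeds $m(n-1)/(m-1)$. At this value it can fail for almost every choice.

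## 1. Introduction

A Gibbs sampler sees its target only through the conditional distributions, so it can converge only if they determine the target. One would like to know when the converse holds, and how to recognize both properties from the support.

These questions go back to Besag [7], Arnold and Press [1], Chan [8], and Hobert, Robert and Goutis [13]. They are well understood for targets dominated by a product measure. For two components, Berti, Pratelli and Rigo [5], building on Diaconis, Khare and Saloff-Coste [9], showed that the common part of the two coordinate $\sigma$-fields is then atomic, and that its triviality is equivalent to ergodicity. See [6] for more components. The recent treatment of the Gibbs sampler by Forré [11] also assumes a product reference measure. Athreya, Doss and Sethuraman [2] gave an example of non-uniqueness for a singular target.

Kopciuszewski [18] admitted an arbitrary $\sigma$-finite reference measure $\nu$. He stated that uniqueness is equivalent to a path condition on the support, and he observed that uniqueness depends on how the support is placed in the coordinate system. His condition is always sufficient, but it is not always necessary (Example 1). We ask for which $\nu$ a typical placement makes his criterion correct, and makes it a criterion of ergodicity too.

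We answer in terms of the lower Hausdorff dimension of $\nu$, with no assumption of smoothness or self-similarity. Theorem 1 shows that for the ordinary sampler $\dim\nu>n-1$ is enough, after almost every polynomial change of variables whose degree is large in terms of $n$ and $\dim\nu$. Theorem 2 treats the sampler moving along $m$ generic linear subspaces of codimensions $d_1,\dots,d_m$. Here it is enough that
$$\dim\nu>s:=\frac{d_1+\dots+d_m}{m-1}.$$
Theorem 3 shows that this is sharp whenever $\max d_i<s\le n$. There is then a measure of dimension $s$ such that, for almost every choice of subspaces, some density is unique and no density has an ergodic sampler. For a coordinate system $s=n$, so no hypothesis on the dimension makes a generic rotation sufficient. One additional direction lowers the threshold to $n-1/n$. The results are qualitative and give no rate of convergence.

A single update in a generic direction is described by the projection and slicing theorems of Marstrand [19] and Mattila [20], and we use Kaufman's energy method [16]. Our task is to compose several updates and compare the result with the singular target itself. Chains in fractal sets with prescribed lengths, instead of directions, were studied in [3]. We also borrow generic perturbations from [14], local nondeterminism from [4], power counting from [21], and lattice counterexamples from [17].

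## 2. Gibbs sampling method along subspaces

Let $W_1,\dots,W_m$, $m\ge2$, be linear subspaces of $\mathbb R^n$ of codimensions $1\le d_i\le n-1$. Let $p_i$ be the orthogonal projection onto $W_i^\perp$. For a Borel probability measure $\pi$, let $P_i(x,\cdot)$ be its conditional distribution on $x+W_i$, that is, given $p_i$. On $L^2(\pi)$ the operator $P_i$ is a conditional expectation, hence an orthogonal projection.

We extend the indices with period $m$. The stationary Gibbs chain is defined by
$$X_0\sim\pi,\qquad X_j\sim P_j(X_{j-1},\cdot),\quad j\ge1 ,$$
and one sweep has kernel $P=P_1\cdots P_m$. The ordinary sampler corresponds to the coordinate axes. The block sampler corresponds to the coordinate subspaces given by a partition of $\{1,\dots,n\}$.

We identify a density with respect to $\nu$ with the probability measure $\pi\ll\nu$ that it defines. Only the null sets of $\nu$ matter, so we take $\nu$ to be a probability measure. Put
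$$\dim\nu=\inf\{\dim_H A:\ A \text{ Borel},\ \nu(A)>0\}.$$
If $0<t<\dim\nu$, there are increasing bounded Borel sets $K$, with $\nu(K)\to1$, such that each $\mu=\nu|_K$ gives mass at most $C_Ku^t$ to every ball of radius $u$ [10, Chapter 10]. Consequently
$$\sup_x\int \exp(-|x-y|^2/u^2)\,\mu(dy)\le C\min(1,u^t).\tag{1}$$
Moreover, the energy $\iint|x-y|^{-d}\mu(dx)\mu(dy)$ is finite for $0<d<t$.

We write $\varphi\mu$ for the image of a measure $\mu$ under a map $\varphi$. The standard character of $\mathbb R/\mathbb Z$ is denoted by $e(\cdot)$, and $\hat\mu(\xi)=\int e(-\xi\cdot x)\mu(dx)$. For operators, $\|\cdot\|_q$ is the Schatten norm, so $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

## 3. Three theorems about uniqueness and ergodicity

For a Borel set $N$, write $xR_Ny$ if there is a finite sequence in $N$ from $x$ to $y$ whose increments all lie in $W_1\cup\dots\cup W_m$. This is the relation used in [18]. It is analytic, hence universally measurable.

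DEFINITION 1. We consider the following properties of $\pi$.

- **(U)** The only probability measure equivalent to $\pi$ with conditionals $P_1,\dots,P_m$ is $\pi$.
- **(R)** For every Borel $N$ with $\pi(N)=1$, we have $xR_Ny$ for $\pi\otimes\pi$-almost all $(x,y)$.
- **(E)** $P^k(x,\cdot)\to\pi$ in total variation for $\pi$-almost all $x$.

Property (R) is Kopciuszewski's condition. Call a Borel set $B$ *invariant* if, for each $i$, it agrees $\pi$-almost everywhere with a set $p_i^{-1}(B_i)$. The invariant sets form a $\sigma$-field $\mathcal I$. The first two lemmas follow the lines of [5, 9, 18].

LEMMA 1. *Property (U) holds iff $\mathcal I$ is trivial. Moreover, (E) implies (R), and (R) implies (U).*

Proof. The measure $f\pi$ has conditionals $P_i$ iff $P_if=f$ for all $i$, that is, iff $f$ is $\mathcal I$-measurable. This gives the first assertion.

If $\pi(N)=1$, the chain started at almost any $x$ stays in $N$, hence in the $R_N$-class of $x$. Under (E) this class has full measure.

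Finally, let $B$ be invariant, and let $N$ be the set where $1_B=1_{B_i}\circ p_i$ for all $i$. Then $1_B$ is constant on $R_N$-classes, so (R) makes $B$ trivial. ∎

DEFINITION 2. The measure $\nu$ is *regular* for $W_1,\dots,W_m$ if, for the chain with target $\nu$ and some $M$, the law of $(X_0,X_M)$ is absolutely continuous with respect to $\nu\otimes\nu$.

LEMMA 2. *Let $\nu$ be regular and $\pi\ll\nu$. Up to a null set, the space splits into finitely or countably many invariant sets $A_j$ of positive measure with the following properties.*

*(a) The probability measures equivalent to $\pi$ with the same conditionals are exactly the mixtures $\sum c_j\pi(\cdot|A_j)$ with all $c_j>0$.*

*(b) $P^k(x,\cdot)\to\pi(\cdot|A_j)$ in total variation for almost all $x\in A_j$.*

*In particular, (U), (R) and (E) are equivalent.*

Proof. Let $\pi=f\nu$. The conditionals of $\pi$ are those of $\nu$, multiplied by $f$ and normalized. Thus the law of $(X_0,\dots,X_M)$ for $\pi$ is absolutely continuous with respect to the law for $\nu$. Since $f(X_0)f(X_M)>0$ almost surely, the law of $(X_0,X_M)$ is absolutely continuous with respect to $\pi\otimes\pi$.

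Let a real Borel function $h$ generate $\mathcal I$ modulo null sets. Then $h(X_0)=h(X_M)$ almost surely. The pairs $(x,y)$ for which $h(x)=h(y)$ and this value is not an atom of $h\pi$ form a $\pi\otimes\pi$-null set. Hence $h\pi$ is purely atomic. Taking for $A_j$ the atoms of $\mathcal I$ gives (a).

For almost every $x\in A_j$ we have $P^M(x,\cdot)=g\pi$, with $g$ vanishing outside $A_j$. The density of $P^{M+k}(x,\cdot)$ is $(P_m\cdots P_1)^kg$. By Halperin's theorem [12], the powers of a product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Our operators are also contractions of $L^1(\pi)$. So the densities converge in $L^1(\pi)$ to $\mathbb E(g|\mathcal I)=1_{A_j}/\pi(A_j)$. ∎

We first treat the block sampler. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a random polynomial map of degree at most $D$, whose coefficients are independent standard normal variables.

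LEMMA 3. *Let $O_1,\dots,O_r$ be disjoint closed balls and let $D\ge2r-1$. There is $c>0$ such that, for all $x_j,x_j'\in O_j$ and $\zeta_j,\zeta_j'\in\mathbb R^n$,*
$$\Big|\mathbb E\,e\Big(\sum_j\big[\zeta_j'\cdot\Phi(x_j')-\zeta_j\cdot\Phi(x_j)\big]\Big)\Big|\le\prod_j\exp\big(-c|\zeta_j-\zeta_j'|^2-c|\zeta_j|^2|x_j-x_j'|^2\big).$$

Proof. The components of $\Phi$ are independent, so consider one of them. Let
$$\ell(g)=\sum_j\big[a_jg(x_j)-a_j'g(x_j')\big]$$
for polynomials $g$ of degree at most $D$. The variance of $\ell$ at our Gaussian polynomial is $\|\ell\|^2$, where the norm is dual to the Euclidean norm of the coefficients. It suffices to bound $|a_j-a_j'|$ and $|a_j||x_j-x_j'|$ by $C\|\ell\|$.

Fix $j$. Let $u_i$ be the unit vector pointing from the centre of $O_i$ to that of $O_j$, and put
$$g(x)=\prod_{i\ne j}\langle x-x_i,u_i\rangle\langle x-x_i',u_i\rangle .$$
This polynomial has degree $2r-2$ and vanishes at $x_i,x_i'$ for $i\ne j$. Uniformly in the chosen points, its coefficients are bounded and it is bounded away from zero on $O_j$.

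Let $v$ be a unit vector with $\langle x_j-x_j',v\rangle=|x_j-x_j'|$. Then
$$\ell\big(g(x)\langle x-x_j',v\rangle\big)=a_jg(x_j)|x_j-x_j'|,$$
which bounds $|a_j||x_j-x_j'|$. The identity
$$(a_j-a_j')g(x_j')=\ell(g)-a_j\big(g(x_j)-g(x_j')\big)$$
then bounds $|a_j-a_j'|$. ∎

LEMMA 4. *Let $W_1,\dots,W_m$ correspond to a partition into blocks of size at least $\beta$. Let $r\ge m$ and $r(t-n+\beta)>\beta(m-1)$. On $\Xi=W_1^\perp\times\dots\times W_{r+1}^\perp$ put $\zeta_j=\xi_j-\xi_{j+1}$ for $1\le j\le r$. Then $\xi\mapsto\zeta$ is injective, and*
$$\int_\Xi\prod_{j=1}^r(1+|\zeta_j|)^{-t}\,d\xi<\infty .$$

Proof. Injectivity follows from $\bigcap W_i^\perp=\{0\}$.

Let $I_a$ be the block updated at step $a$, and let $w=r+1-m$. For $1\le a\le w$, the vector
$$\zeta_a+\dots+\zeta_{a+m-1}=\xi_a-\xi_{a+m}$$
vanishes on $I_a$. For each such $a$ choose $j(a)\in[a,a+m-1]$, and omit the $I_a$-coordinates of $\zeta_{j(a)}$. The index intervals belonging to the same block are disjoint. Hence the omitted coordinates are distinct and are determined by the remaining ones.

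There remain $rn-\sum_{a\le w}|I_a|=\dim\Xi$ coordinates, so they form a coordinate system on $\Xi$. If $n_j$ of them belong to $\zeta_j$, then $\prod(1+|\zeta_j|)^{-n_j-\varepsilon}$ is integrable for every $\varepsilon>0$.

Now take $U$ uniform on $(0,1)$ and $j(a)=\lceil r(a-U)/w\rceil$. This index lies in $[a,a+m-1]$, and each $j$ is chosen $w/r$ times on average. Therefore $\mathbb En_j\le n-\beta w/r=t-\varepsilon$, where $\varepsilon>0$ by hypothesis. By Jensen's inequality,
$$\prod_j(1+|\zeta_j|)^{-t}\le\mathbb E\prod_j(1+|\zeta_j|)^{-n_j-\varepsilon}.$$
The right side is a finite combination of integrable functions. ∎

THEOREM 1. *Consider the Gibbs sampler for a partition of the coordinates into $m\ge2$ blocks of size at least $\beta$. Suppose that $\dim\nu>n-\beta$. Let $r$ and $D$ be integers with*
$$r(\dim\nu-n+\beta)>\beta(m-1),\qquad D\ge2r-1 .$$
*For Lebesgue-almost every polynomial map $\Phi:\mathbb R^n\to\mathbb R^n$ of degree at most $D$, the measure $\Phi\nu$ is regular, with $M=r+1$. Thus (U), (R) and (E) are equivalent for every $\pi\ll\Phi\nu$.*

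Proof. Since $\dim\nu\le n$, we have $r\ge m$. Choose $t<\dim\nu$ as in Lemma 4, so that $t>d_i$ for all $i$. Take $\Phi$ Gaussian as above, and let $\mu=\nu|_K$ satisfy (1).

Put $\varphi_i=p_i\circ\Phi$. Let $Z_0\sim\nu$, and draw $Z_j$ from $\nu$ conditioned on the value $Y_j=\varphi_j(Z_{j-1})$ of $\varphi_j$. Then $\Phi(Z_j)$ is the Gibbs chain for $\Phi\nu$. It suffices to show that, for almost every $\Phi$, the law of $(Z_0,Z_{r+1})$ is absolutely continuous with respect to $\nu\otimes\nu$.

*Step 1: the chain visits distinct points.* Lemma 3 for one ball and Plancherel's theorem give, for Borel $Q\subset K$,
$$\mathbb E_\Phi\|\varphi_i(\nu|_Q)\|_{L^2(W_i^\perp)}^2\le C\iint_{Q\times Q}|x-x'|^{-d_i}\mu(dx)\mu(dx')<\infty .\tag{2}$$
Letting $K$ increase, we see that $\varphi_i\nu$ has a Lebesgue density $\rho_i$ for almost every $\Phi$.

Let $Z,Z'$ be independent draws from $\nu$ conditioned on a common value $Y\sim\varphi_i\nu$. The squared norm in (2) equals $\mathbb E[\rho_i(Y);\,Z,Z'\in Q]$. Sum (2) over a partition of $K$ and let the mesh tend to zero. The sum of the right sides tends to zero, so $\mathbb P(Z=Z'\in K)=0$ for almost every $\Phi$. Hence the conditional distributions have no atoms, and $Z_1,\dots,Z_r$ are almost surely distinct.

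*Step 2: a second moment.* Let $\sigma$ be a finite measure whose images under $p_j$ and $p_{j+1}$ have densities at most $\Lambda$. Define $S_j[\sigma]:L^2(W_{j+1}^\perp)\to L^2(W_j^\perp)$ by
$$\langle S_j[\sigma]g,f\rangle=\int g(p_{j+1}x)\overline{f(p_jx)}\,\sigma(dx).$$
This operator preserves positivity, and its norm is at most $\Lambda$ by the Cauchy–Schwarz inequality.

Fix disjoint closed balls $O_1,\dots,O_r$, and put $\mu_j=\Phi(\mu|_{O_j})$. A superscript $\varepsilon$ will denote convolution with the normal law of covariance $\varepsilon I$. On the Fourier side, $S^\varepsilon=S_1[\mu_1^\varepsilon]\cdots S_r[\mu_r^\varepsilon]$ has kernel
$$(\xi_1,\xi_{r+1})\mapsto\int\prod_{j=1}^r\widehat{\mu_j^\varepsilon}(\xi_j-\xi_{j+1})\,d\xi_2\cdots d\xi_r ,\qquad \xi_j\in W_j^\perp .$$
The Gaussian factors make the integrals absolutely convergent. By Lemma 3 and (1),
$$\Big|\mathbb E_\Phi\prod_j\hat\mu_j(\zeta_j)\overline{\hat\mu_j(\zeta_j')}\Big|\le C\prod_j\exp(-c|\zeta_j-\zeta_j'|^2)\,(1+|\zeta_j|)^{-t}.$$
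Hence $\mathbb E_\Phi\|S^\varepsilon\|_2^2$ is at most the integral of the right side over the pairs $\xi,\xi'\in\Xi$ with $\xi_1'=\xi_1$ and $\xi_{r+1}'=\xi_{r+1}$. The integral over $\xi'-\xi$ is a finite constant, because $\xi\mapsto\zeta$ is injective. The remaining integral is finite by Lemma 4. Fatou's lemma, along a sequence $\varepsilon\to0$, gives
$$\liminf\|S^\varepsilon\|_2<\infty\tag{3}$$
for almost every $\Phi$. Fix a map $\Phi$ for which Step 1 applies and (3) holds for all our sets $K$ and all disjoint balls with rational centres and radii.

*Step 3: passage to the chain.* Put
$$F_j=K\cap O_j\cap\{\rho_i\circ\varphi_i\le\Lambda\text{ for all }i\},\qquad\sigma_j=\Phi(\nu|_{F_j}),\qquad S_j=S_j[\sigma_j].$$
The operators $S_j[\sigma_j^\varepsilon]$ have norm at most $\Lambda$. They are averages of $S_j$ composed on both sides with translations, so they converge strongly to $S_j$. On nonnegative functions, their product is dominated by $S^\varepsilon$.

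The squared Hilbert–Schmidt norm of an operator $S$ is the supremum of the sums $\sum_{Q,Q'}|\langle S1_Q,1_{Q'}\rangle|^2/(|Q||Q'|)$ over finite families of disjoint cubes. So (3) implies that $S_1\cdots S_r$ is Hilbert–Schmidt, and in particular has an integral kernel.

We have
$$S_jg(y)=\rho_j(y)\,\mathbb E\big[1_{F_j}(Z_j)g(Y_{j+1})\mid Y_j=y\big].$$
The sequence $Z_0,Y_1,Z_1,Y_2,\dots$ is Markov. Thus, for $f,g\ge0$,
$$\langle S_1\cdots S_rg,f\rangle=\mathbb E\Big[f(Y_1)g(Y_{r+1})\prod_{j=1}^r1_{F_j}(Z_j)\prod_{j=2}^r\rho_j(Y_j)\Big].$$
The weights $\rho_j(Y_j)$ are almost surely positive. Hence, on the event that $Z_j\in F_j$ for $1\le j\le r$, the law of $(Y_1,Y_{r+1})$ has a Lebesgue density. By Step 1, countably many such events cover almost the whole probability space.

Therefore $(Y_1,Y_{r+1})$ has a Lebesgue density, and its law is absolutely continuous with respect to the product of its marginals. Given this pair, $Z_0$ and $Z_{r+1}$ are independent draws from $\nu$ conditioned on $Y_1$ and on $Y_{r+1}$, respectively. The assertion follows. ∎

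COROLLARY 1. *Let $n\ge2$, let $\nu$ be carried by a ball, and let $\dim\nu>n-1$. There are polynomial maps arbitrarily close to the identity, mapping this ball diffeomorphically onto its image, after which (U), (R) and (E) are equivalent for the ordinary Gibbs sampler of every density.*

This is Theorem 1 with $\beta=1$, since a set of coefficients of full measure is dense.

We turn to linear subspaces. The tool here is an inequality for products of random operators, proved by an argument of interpolation type.

LEMMA 5. *Let $T_1,\dots,T_m$ be independent random self-adjoint operators on a separable Hilbert space, with $0\le T_i\le I$. Let $q_i\in[1,\infty]$ satisfy $\sum1/q_i=1$ and $\|\mathbb ET_i\|_{q_i}<\infty$. Then*
$$\mathbb E\|T_1\cdots T_m\|_2^2\le\prod_i\|\mathbb ET_i\|_{q_i}.$$

Proof. We claim that, for such an operator $T$ and a fixed $A\ge0$,
$$\|\mathbb E[TAT]\|_v\le\|\mathbb ET\|_q\|A\|_u\qquad\text{if }\ \frac1v=\frac1u+\frac1q\le1 .\tag{4}$$
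For $u=\infty$ this follows from $TAT\le\|A\|_\infty T$.

Let $u<\infty$, so that $q>1$. Let $A$ have eigenvalues $a_j$ and orthonormal eigenvectors $f_j$. Let $H\ge0$ have finite rank, eigenvalues $h_k$ and orthonormal eigenvectors $g_k$. Then
$$\operatorname{tr}\big(H\,\mathbb E[TAT]\big)=\sum_{j,k} a_jh_kc_{jk},\qquad c_{jk}=\mathbb E|\langle Tf_j,g_k\rangle|^2 .$$
The row sums $r_j$ of $(c_{jk})$ are at most $\langle\mathbb ET f_j,f_j\rangle$. The column sums $r_k'$ are at most $\langle\mathbb ETg_k,g_k\rangle$. Both sequences therefore have $\ell^q$ norm at most $\|\mathbb ET\|_q$.

Let $q',v'$ be the exponents conjugate to $q,v$. Then $\alpha=u/q'$ and $\alpha'=v'/q'$ are conjugate. Two applications of Hölder's inequality give
$$\sum a_jh_kc_{jk}\le\Big(\sum a_j^\alpha r_j\Big)^{1/\alpha}\Big(\sum h_k^{\alpha'}r_k'\Big)^{1/\alpha'}\le\|A\|_u\|H\|_{v'}\|\mathbb ET\|_q ,$$
with the usual reading if $v'=\infty$. Duality proves (4).

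Put $A_0=I$ and $A_i=\mathbb E[T_iA_{i-1}T_i]$. By independence, $\mathbb E\|T_1\cdots T_m\|_2^2=\operatorname{tr}A_m$. It remains to apply (4) $m$ times. ∎

THEOREM 2. *Suppose that $\dim\nu>0$ and*
$$\sum_{i=1}^m\Big(1-\frac{d_i}{\dim\nu}\Big)_+>1 .\tag{5}$$
*This holds in particular if $\dim\nu>(d_1+\dots+d_m)/(m-1)$. For almost every $m$-tuple of subspaces of codimensions $d_1,\dots,d_m$, the measure $\nu$ is regular, with $M=m$. Thus (U), (R) and (E) are equivalent for every $\pi\ll\nu$.*

Proof. Choose $0<t<\dim\nu$ such that (5) holds with $t$ in place of $\dim\nu$. Choose $q_i$ with $\sum1/q_i=1$, such that $1/q_i<1-d_i/t$ when $d_i<t$, and $q_i=\infty$ otherwise. Realize the $W_i$ as kernels of independent standard Gaussian $d_i\times n$ matrices $G_i$. Let $\mu=\nu|_K$ satisfy (1).

Let $H_u$ be the operator on $L^2(\nu)$ with kernel $1_K(x)1_K(y)\exp(-|x-y|^2/u^2)$. It is positive semidefinite and has trace at most 1. By (1) and Schur's test, its operator norm is at most $C\min(1,u^t)$. Hence
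$$\|H_u\|_q\le C\min\big(1,u^{t(1-1/q)}\big).\tag{6}$$

Suppose that $d_i<t$. For bounded real $f$, Plancherel's theorem and polar coordinates give
$$\mathbb E\|G_i(f\mu)\|_{L^2(\mathbb R^{d_i})}^2=c\int_0^\infty u^{-d_i-1}\langle H_uf,f\rangle\,du<\infty .$$
In particular $G_i\nu$ almost surely has a density $\rho_i$. Put
$$F_i=K\cap\{\rho_i\circ G_i\ge1/\Lambda\},\qquad T_i=1_{F_i}P_i1_{F_i}.$$
These objects are measurable in $G_i$, since $\rho_i$ and $P_i$ are martingale limits along dyadic partitions of $\mathbb R^{d_i}$. We have $0\le T_i\le I$ and
$$\langle T_if,f\rangle=\int_{\{\rho_i\ge1/\Lambda\}}\frac{(G_i(f\mu))^2}{\rho_i}\le\Lambda\|G_i(f\mu)\|_{L^2}^2 .$$
Thus $\mathbb ET_i\le c\Lambda\int_0^\infty u^{-d_i-1}H_u\,du$. By (6) and the choice of $q_i$, the norm $\|\mathbb ET_i\|_{q_i}$ is finite. When $d_i\ge t$, we take $F_i=\mathbb R^n$ and $T_i=P_i$.

By Lemma 5, $T_1\cdots T_m$ is almost surely Hilbert–Schmidt on $L^2(\nu)$. For the chain with the given subspaces and real $f,g$,
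$$\langle T_1\cdots T_mg,f\rangle=\mathbb E\big[f(X_0)g(X_m);\ X_{i-1},X_i\in F_i\text{ for all }i\le m\big].$$
On this event, therefore, the law of $(X_0,X_m)$ is absolutely continuous with respect to $\nu\otimes\nu$. The probability of the event tends to 1 as $K$ and $\Lambda$ increase along a sequence. ∎

The last theorem shows that at the critical dimension the equivalence itself can fail.

THEOREM 3. *Let $s=(d_1+\dots+d_m)/(m-1)$, and suppose that $\max d_i<s\le n$. There are a probability measure $\nu$ on $[0,1]^n$ with $\dim\nu=s$, and full-measure sets $\mathcal G_i$ of subspaces of codimension $d_i$, with the following property. If $W_i\in\mathcal G_i$ and $W_1+\dots+W_m=\mathbb R^n$, then*

*(a) no $\pi\ll\nu$ satisfies (R) or (E);*

*(b) some $\pi\ll\nu$ satisfies (U).*

Proof. Put
$$a_1=1,\qquad b_k=\lceil na_k/s+\sqrt{a_k}\,\rceil,\qquad a_{k+1}=b_k^3,\qquad L_k=2^{a_k},\qquad\delta_k=2^{-b_k}.$$
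Let $\nu$ be the law of a point whose coordinates have binary digits 0 in all places $a_k<j\le b_k$, the other digits being independent and fair. The free places have lower density $s/n$. Hence $\dim\nu=s$, and $\nu$ has finite energy for every exponent below $s$. The topological support $N$ of $\nu$ lies within $O(\delta_k)$ of the lattice $L_k^{-1}\mathbb Z^n$.

Let $\omega_k$ be $\nu$ conditioned on $[0,\delta_k^2)^n$, so that $\omega_k\le\delta_k^{-2n}\nu$. Fix $\kappa,\gamma\in(0,1)$ with $\kappa<1-d_i/s$ and $d_i+2\gamma<s$ for all $i$. Let $\mathcal G_i$ consist of the subspaces $W$ of codimension $d=d_i$ such that, for all large $k$,
$$\operatorname{dist}(v,W^\perp)>L_k^\kappa\quad\text{for all }v\in L_k\mathbb Z^n\text{ with }0<|v|\le L_k^\kappa/\delta_k,\tag{7}$$
$$\int_{W^\perp}|\xi|^{2\gamma}|\hat\omega_k(\xi)|^2d\xi\le\delta_k^{-4n-2}.\tag{8}$$

For uniformly distributed $W$, a given $v$ violates (7) with probability $O((L_k^\kappa/|v|)^{n-d})$. The sum over $v$ is
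$$O(L_k^{n\kappa-n}\delta_k^{-d})=L_k^{n(\kappa-1+d/s)+o(1)},$$
which is summable in $k$. The mean of the integral in (8) is a constant times the $(d+2\gamma)$-energy of $\omega_k$ (see [20]), hence is $O(\delta_k^{-4n})$. By Markov's inequality and the Borel–Cantelli lemma, $\mathcal G_i$ has full measure.

Below, $k$ is large, and constants may depend on the subspaces.

*Proof of (a).* Put $h=k/\delta_{k-1}$, so that $h=2^{o(\sqrt{a_k})}$. In each $W_i^\perp$ take a maximal $h$-separated subset of the ball of radius $1/(k\delta_k)$ about the origin. These sets give at least $c(kh\delta_k)^{-s(m-1)}$ tuples $(\xi_1,\dots,\xi_m)$. Map each tuple to
$$(\xi_i-\xi_1)_{i\ge2}\in(\mathbb R^n/L_k\mathbb Z^n)^{m-1},$$
and divide this torus into $(kL_k)^{n(m-1)}$ cubes of side $1/k$. Since $\delta_k^{-s}\ge L_k^n2^{s\sqrt{a_k}}$, two tuples fall into the same cube. Their difference is a tuple with
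$$\xi_i\in W_i^\perp,\qquad|\xi_i|\le\frac2{k\delta_k},\qquad\xi_i-\xi_j\in L_k\mathbb Z^n+O(1/k).$$
One of its members, which we call $\xi^{(k)}$, has length at least $h$. Together with (7), this gives $\operatorname{dist}(\xi^{(k)},L_k\mathbb Z^n)\ge h$.

Let $x,y\in N$ and $x-y\in W_j$. Write $\xi^{(k)}=\xi_j+v+O(1/k)$, where $v\in L_k\mathbb Z^n$ and $|v|=O(1/(k\delta_k))$. Then
$$\xi^{(k)}\cdot(x-y)=v\cdot(x-y)+O(1/k)\in\mathbb Z+O(1/k).$$
It follows that
$$e\big(\xi^{(k)}\cdot(x-y)\big)\to1\quad\text{whenever }xR_Ny.\tag{9}$$

The digits in places $b_{k-1}<j\le a_k$ contribute an independent summand, uniform on $L_k^{-1}\mathbb Z^n\cap[0,\delta_{k-1})^n$. Summing a geometric progression shows that its Fourier transform at $\xi^{(k)}$ is $O(1/(h\delta_{k-1}))=O(1/k)$. So $\widehat{f\nu}(\xi^{(k)})\to0$ when $f$ depends on finitely many digits, and hence for every $f\in L^1(\nu)$.

If $f$ is the indicator of an $R_N$-class, then (9) shows that $|\widehat{f\nu}(\xi^{(k)})|$ tends to the measure of that class. Every class is therefore $\nu$-null. This proves (a).

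*Proof of (b).* Let $B$ be invariant for $\nu$. No constant below, and no lower bound on $k$, depends on $B$.

A *$k$-cube* is a dyadic cube of side $\delta_k$ with positive $\nu$-measure. A *window* is a cube $z+[0,\delta_k^2)^n$, with $z\in L_{k+1}^{-1}\mathbb Z^n$, contained in a $k$-cube. The measure $\nu$ conditioned on a window is the translate of $\omega_k$ by $z$. So the conditional probability of $B$ in the window is
$$u(z)=(p_i\omega_k)(B_i-p_iz)\qquad\text{for every }i .$$
By (8), Plancherel's theorem and the Cauchy–Schwarz inequality,
$$|u(z)-u(z')|\le C\delta_k^{-2n-1}|p_i(z-z')|^\gamma .$$
Call two windows *adjacent* if $|p_i(z-z')|\le2\sqrt n/L_{k+1}$ for some $i$. The number $L_{k+1}$ eventually exceeds every fixed power of $1/\delta_k$. Hence
$$u\text{ changes by at most }\delta_k\text{ along any chain of }O(\delta_k^{-n-1})\text{ adjacent windows.}\tag{10}$$

Call a window *inner* if its distance from the boundary of its $k$-cube is at least $\delta_k^2$. Two inner windows of the same $k$-cube $Q$ are joined by a chain of length $O(1/\delta_k)$. To see this, cut the segment between their corners into pieces of length at most $c\delta_k^2$, write each piece as a sum of vectors from $W_1,\dots,W_m$, and round to the grid. Inner dyadic windows carry all but a proportion $O(\delta_k)$ of the mass of $Q$. Therefore $\nu(B|Q)=u(z)+O(\delta_k)$ for every inner window of $Q$.

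Call two $k$-cubes *linked* if their corners $y,y'$ satisfy $|p_1(y-y')|\le\delta_k/4$. Linked cubes contain adjacent inner windows. Indeed, take $z$ at the centre of the first cube, and obtain $z'$ by shifting the centre of the second by $p_1(y-y')$ and rounding. There are at most $\delta_k^{-n}$ $k$-cubes. By (10), $\nu(B|Q)$ varies by $O(\delta_k)$ over any family of $k$-cubes connected by links.

We now use Khinchine's flatness theorem [15]: if a convex body misses $L_k^{-1}\mathbb Z^n$, then for some nonzero $v\in L_k\mathbb Z^n$ the function $y\mapsto v\cdot y$ varies on it by at most a constant $C_n$. Together with (7), it shows that for every $x$ the body
$$x+\{y:\ |p_1y|\le\delta_k/12,\ |y-p_1y|\le C_nL_k^{-\kappa}\}$$
meets $L_k^{-1}\mathbb Z^n$. All points of this lattice in a $(k-1)$-cube $Q^*$ are corners of $k$-cubes. Apply the last statement to points spaced at most $\delta_k/12$ apart along a segment. We find that the $k$-cubes in $Q^*$ at distance more than $CL_k^{-\kappa}$ from its boundary are connected by links.

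Let $M_k(x)=\nu(B|Q)$, where $Q$ is the $k$-cube containing $x$. We have shown that, on every $(k-1)$-cube $Q^*$,
$$\mathbb E_\nu\big[\,|M_k-M_{k-1}|\ \big|\ Q^*\big]\le C\big(\delta_k+L_k^{-\kappa}/\delta_{k-1}\big).$$
These bounds are summable, and the martingale $M_k$ converges to $1_B$. So for a fixed $k$-cube $Q$ with $k$ large, every invariant $B$ satisfies
$$\mathbb E_\nu\big[\,|1_B-\nu(B|Q)|\ \big|\ Q\big]<\tfrac12 .$$
In particular $\nu(B|Q)\ne1/2$.

If $\nu$ had no atom on $\mathcal I$, neither would $\nu(\cdot|Q)$, and the latter would take the value $1/2$ there. Thus $\mathcal I$ has an atom $A$. A subset of $A$ that is invariant for $\nu(\cdot|A)$ is also invariant for $\nu$. By Lemma 1, $\pi=\nu(\cdot|A)$ satisfies (U). ∎

COROLLARY 2. *Let $m\ge n\ge2$, and consider the Gibbs sampler along $m$ lines. If $\dim\nu>m(n-1)/(m-1)$, then for almost every choice of lines (U), (R) and (E) are equivalent for all $\pi\ll\nu$. For some $\nu$ of dimension exactly $m(n-1)/(m-1)$, the equivalence fails for almost every choice. For the ordinary sampler, there is a measure of dimension $n$ for which it fails after almost every rotation, and also after almost every linear change of variables.*

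This follows from Theorems 2 and 3 with $d_i=n-1$. For the last assertion, note that the conditions $W_i\in\mathcal G_i$ concern each axis separately. The measure in Theorem 3 is a product measure, so before the rotation its Gibbs sampler produces independent draws.

## 4. Examples

The first two examples have dimension $n-1$ and lie just outside the range of Theorem 1. The third applies Theorem 2 to a concrete singular measure.

EXAMPLE 1. Let $\pi$ be the law of $(\cos\theta,\cos(\theta-1))$, where $\theta$ is a uniform angle. It has a positive density with respect to arc length on an ellipse. An invariant set for the ordinary sampler is preserved, up to null sets, by $\theta\mapsto-\theta$ and $\theta\mapsto2-\theta$. It is therefore preserved by the irrational rotation $\theta\mapsto\theta+2$, and so is trivial. Thus (U) holds. But the classes of $R_N$ on the ellipse $N$ are countable, so (R) fails. The necessity part of [18, Theorem 1] thus requires a hypothesis on $\nu$.

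EXAMPLE 2. Let $\nu$ be uniform on a cube of dimension $n-1$ in a hyperplane. For almost every polynomial map $\Phi$ of degree at most $D$, where $D\ge1$, the Jacobian of each $p_i\circ\Phi$ on the hyperplane is a nonzero polynomial. Remove the zeros of these Jacobians from the cube, and let $N$ be the image of the rest.

Every line parallel to an axis meets $N$ in a countable set, and $\Phi\nu$ has no atoms. Hence no density with respect to $\Phi\nu$ satisfies (R) or (E). By Lemma 2, $\Phi\nu$ is not regular. So for the ordinary sampler, the hypothesis $\dim\nu>n-1$ in Theorem 1 cannot be weakened to $\dim\nu\ge n-1$.

EXAMPLE 3. Let $\nu$ be the natural measure on the Sierpiński carpet. Its dimension is $\log8/\log3>3/2$. We show that, for almost every triple of directions, every almost everywhere positive density on the carpet satisfies (U), (R) and (E).

By Theorem 2 and Lemma 2, $\mathcal I$ has an atom $A$, and it suffices to prove that $\mathcal I$ is trivial. By the symmetries of the carpet we may replace $p_1$ by $\ell(x)=x_1+\alpha x_2$ with $0<\alpha<1$. For almost every $\alpha$, the measure $\ell\nu$ has a density and the sequence $2\cdot3^j\alpha$ is dense modulo 1. Let $A'$ be the set where the density of $\ell(\nu|_A)$ is positive. Choose $\varepsilon>0$ such that $A'\cap(A'+y)$ has positive length whenever $|y|<\varepsilon$.

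Let $B=\ell^{-1}(B_1)$ be invariant. Each square of generation $k$ is the image of the unit square under a map $x\mapsto3^{-k}(x+z)$, with $z\in\mathbb Z^2$. The preimage of $B$ under this map is invariant. Up to null sets, it therefore contains $A$ or misses $A$, and we colour the square accordingly. In the first case $A'+\ell(z)$ lies almost entirely in $3^kB_1$, and in the second it lies almost entirely outside. So squares with $|\ell(z)-\ell(z')|<\varepsilon$ have the same colour.

No square is missing from the rows $z_2=2\cdot3^j$ and $z_2=3^k-1-2\cdot3^j$, $j<k$. For large $k$, the values of $\ell(z)$ on these rows leave no gap of length $\varepsilon$ in $[C,(1+\alpha)3^k-C]$, where $C$ does not depend on $k$. Thus all but boundedly many squares have the same colour. On these squares the conditional probability of $B$ is always at least $\nu(A)$, or always at most $1-\nu(A)$. Martingale convergence now gives $\nu(B)\in\{0,1\}$.
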